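# Masked Mutual Information to Additive Accuracy in Quasi-Polynomial Time under Spectral Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

Discrete diffusion estimators compute Mutual Information (MI) by adding one prediction loss per token. On long sequences, an estimate accurate to a fraction of a nat therefore calls for extremely accurate scores. In this work, we prove that such scores can be learned for every spectrally independent distribution, once a fixed fraction of the tokens is masked. In this setting the masked denoiser is approximated by polynomials of degree $d$ with mean squared error $\exp(-\Omega(d^{1/3}))$, uniformly in the sequence length $n$ and in the alphabet. No graphical model, parametric form or lower bound on probabilities is required.

For fixed alphabet, mask rate and spectral independence constant, least squares then estimates the MI between two masked blocks to additive error $\varepsilon$ in time $n^{O(\log^3(m/\varepsilon))}$, where $m$ is the length of the shorter block. The MI itself may be of order $n$. The same procedure learns the masked distribution in total variation in quasi-polynomial time. We complement these results with lower bounds within the same class: $n^{\Omega(\log n)}$ samples can be necessary, and without masking $2^{\Omega(n)}$ samples can be necessary.

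## 1 Introduction

Measuring the information shared by two long discrete sequences is a basic task in genomics, language modeling and statistical physics. Without assumptions, it is intractable. Entropy estimation needs a sample size nearly linear in the number of states (Wu and Yang, 2016), and a distribution-free lower confidence bound on MI from $N$ samples is $O(\log N)$ (McAllester and Stratos, 2020). The latter barrier applies in particular to variational bounds such as that of Belghazi et al. (2018).

Foresti et al. (2026) propose INFO-SEDD, which evaluates MI from the scores of a masked diffusion model (Lou et al., 2024), and they report accurate estimates well above $\log N$. Their error bound is proportional to the sequence length times the score error, and they leave the cost of learning the score open. This raises a natural question: **for which distributions can the score be learned so well that the errors of all the tokens together amount to less than one nat?**

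Existing theory gives partial answers. Minimax rates for discrete scores are governed by the number of states or by the sparsity of the support (Cho and Wu, 2026; Blunda et al., 2026). Closer to our work, Chandrasekaran et al. (2026) obtain low-degree approximations from localization schemes, through Poincaré inequalities that improve with the degree. Related decompositions for high-dimensional expanders are due to Alev and Lau (2020) and Gotlib and Kaufman (2023). However, an approximation error that decays as a fixed power of the degree requires a degree polynomial in $n$ when $n$ errors must sum to a constant.

For Gaussian noise, Baliga (2026) studies laws on $\mathbb R^n$ with bounded curvature and bounded posterior covariance. By comparing laws with equal moments, he shows that the score at a fixed noise level costs $n^{\Theta(\log n)}$ samples. His moment-matching estimator is a search, and his explicit regression algorithms use bounds that decay polynomially in the degree.

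In this work, we answer the question for spectrally independent distributions (Anari et al., 2020) observed through a random mask. Our contributions are the following.

1. The masked denoiser has polynomial approximations whose error is stretched-exponential in the degree and independent of the dimension (Theorem 1).
2. Polynomial regression estimates masked MI and entropy to additive accuracy, and learns the masked distribution, in quasi-polynomial time (Theorem 3 and Corollary 4). One data set serves all pairs of blocks.
3. Neither the superpolynomial cost nor the mask can be avoided (Theorem 5).

To our knowledge, this is the first quasi-polynomial-time guarantee with an error that does not grow with the sequence length for this class. Our results are theoretical, and we do not optimize constants.

## 2 Methodology

We first describe the masking process and our assumption in Section 2.1. Section 2.2 states the approximation theorem on which the estimator rests.

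### 2.1 Preliminaries

Let $X\sim\mu$ take values in $[q]^n$, with $q\ge2$. A *token* is a pair $e=(k,a)\in[n]\times[q]$, and we identify a sequence with its set of $n$ tokens. A set $y$ of tokens is *feasible* if $\Pr(y\subset X)>0$. In that case $\mu^y$, $\mathbb E^y$ and $\operatorname{Var}^y$ refer to the law of $X$ given $y\subset X$. Logarithms are natural.

A *$t$-thinning* of a set keeps each element independently with probability $t$. The masked sequence $Y_t$ is a $t$-thinning of $X$, and $\delta=1-t$ is the mask rate. This is the absorbing diffusion at cumulative noise $\log(1/t)$. We have
$$\Pr(Y_t=y)=t^{|y|}(1-t)^{n-|y|}\Pr(y\subset X).$$
Hence the posterior of $X$ given $Y_t=y$ is $\mu^y$, and the score for unmasking a token $e\notin y$ is
$$\frac{\Pr(Y_t=y\cup e)}{\Pr(Y_t=y)}=\frac{t}{1-t}\,\Pr(e\in X\mid Y_t=y).\tag{1}$$

For $A\subset[n]$, let $Y_{t,A}$ be the restriction of $Y_t$ to the positions in $A$. For disjoint $A$ and $B$, the *masked MI* is
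$$I_t(A;B)=I(Y_{t,A};Y_{t,B}).$$
It is nondecreasing in $t$, and $I_1(A;B)=I(X_A;X_B)$.

We call $\mu$ **$\kappa$-spectrally independent**, for $\kappa\ge1$, if for every feasible $y$ and all real weights $(v_e)$,
$$\operatorname{Var}^y\Big(\sum_{e\in X\setminus y}v_e\Big)\le\kappa\,\mathbb E^y\sum_{e\in X\setminus y}v_e^2.\tag{2}$$
This is the covariance form of the usual condition. It is preserved by conditioning on tokens and by taking marginals. Any set of variables may therefore be hidden.

Product measures satisfy (2) with $\kappa=1$. It holds with $\kappa$ independent of $n$ for the hard-core model strictly inside its uniqueness regime (Anari et al., 2020). It also holds for laws proportional to $e^{H}$ on $\{\pm1\}^n$, with interactions of any order, when the Hessian of the multilinear extension of $H$ has operator norm below an absolute constant (Anari et al., 2024).

### 2.2 Scores via low-degree polynomials

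Let $\mathcal P_d$ be the span of the functions $y\mapsto\mathbf 1\{T\subset y\}$ with $|T|\le d$. We call its elements polynomials of degree at most $d$. Its dimension is at most $(nq+1)^d$.

**Theorem 1.** *Let $\mu$ be $\kappa$-spectrally independent, $0<t<1$ and $\delta=1-t$. For an integer $J\ge1$, put $d=\lfloor4800\,\kappa\,\delta^{-\kappa}J^3\rfloor$. For every $\varphi:[q]^n\to\mathbb R$, there is $p\in\mathcal P_d$ such that*
$$\mathbb E\big(\mathbb E[\varphi(X)\mid Y_t]-p(Y_t)\big)^2\le4e^{-2J}\,\mathbb E\varphi(X)^2.$$

No regularity is asked of $\varphi$. By (1), the choice $\varphi=\mathbf 1\{e\in X\}$ gives the score. For fixed $\kappa$ and $\delta$, degree $O(\log^3n)$ achieves any inverse-polynomial error.

The proof, in Appendix A, compares two kinds of smoothing. Averaging a function over *additional masking* makes it exponentially close to a polynomial. A denoiser is instead an average over the *posterior*, whose dependence on $y$ is as complicated as $\mu$ itself. We convert the second kind of average into the first.

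Let $\mathcal A$ be the operator that masks a few more tokens and then returns to level $t$ by the exact reverse process. For the denoiser $g$, write
$$g=(I-\mathcal A)^Jg+\mathcal A\sum_{l<J}(I-\mathcal A)^lg.\tag{3}$$
The second term is an average over additional masking. For the first, we show that all discrete derivatives of $g$ obey dimension-free bounds, and that $I-\mathcal A$ gains a small factor at the cost of one derivative.

The identity (3) is the classical device of iterated Boolean sums (Gonska and Zhou, 1994). Our treatment of its second term adapts the monotonicity argument of Klartag and Putterman (2023), whose use for polynomial approximation appears in Chandrasekaran et al. (2026) and Baliga (2026). The new ingredient is the all-order derivative estimate for posteriors, in Lemmas 7–9, which controls the first term using only (2).

## 3 Our approach: INFO-POLY

We follow the conditional variant of INFO-SEDD, with a score model that is linear in the monomials. Assume $|B|\le|A|$, and let $B_{<k}=\{i\in B:i<k\}$. The masks are independent of $X$, so the chain rule gives
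$$I_t(A;B)=t\sum_{k\in B}\Big[H(X_k\mid Y_{t,B_{<k}})-H(X_k\mid Y_{t,A\cup B_{<k}})\Big].\tag{4}$$
Averaging over the orderings of $B$ would turn this sum into the familiar integral over diffusion time. A fixed ordering is enough here.

INFO-POLY estimates each conditional entropy in two steps:

1. **Regression.** Fit the indicator of each value of $X_k$ by least squares over $\mathcal P_d$, and convert the fits into a probability vector.
2. **Evaluation.** Compute the logarithmic loss of this vector on fresh data.

Pseudo-code is given in Appendix B. The procedure needs an upper bound on $\kappa$, and no other knowledge of $\mu$.

**Theoretical properties.** We first state the guarantee for one conditional entropy. The variable being predicted is unrestricted.

**Proposition 2.** *Let $X$ be $\kappa$-spectrally independent and $t=1-\delta\in(0,1)$. Let $Z\in[L]$, with $L\ge2$, be any random variable jointly distributed with $X$, and let the mask be independent of $(X,Z)$. For $0<\varepsilon\le1$ and $0<\eta\le1/2$, Algorithm 1 estimates $H(Z\mid Y_t)$ within $\varepsilon$ with probability at least $1-\eta$. The number of samples and arithmetic operations is*
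$$(nq)^{O(\kappa\delta^{-\kappa}\log^3(L/\varepsilon))}\log(1/\eta).$$

Our main statistical result follows from (4).

**Theorem 3.** *Let $\mu$ be $\kappa$-spectrally independent and $t=1-\delta\in(0,1)$. Let $A,B\subset[n]$ be disjoint and nonempty, and put $m=\min(|A|,|B|)$. For $0<\varepsilon\le m$ and $0<\eta\le1/2$, INFO-POLY returns $\widehat I$ such that*
$$\Pr\big(|\widehat I-I_t(A;B)|\le\varepsilon\big)\ge1-\eta.$$
*The number of samples and arithmetic operations is*
$$(nq)^{O(\kappa\delta^{-\kappa}\log^3(qm/\varepsilon))}\log(1/\eta).$$
*With $m$ replaced by $n$, a single data set of this size gives the guarantee simultaneously for all pairs $(A,B)$.*

The implied constants are absolute. For fixed $q,\kappa,\delta,\varepsilon,\eta$, the sample size $N$ satisfies $\log N=O(\log^4n)$, whereas $I_t(A;B)$ may be of order $n$. The exponent depends only on the shorter block. For a sequence paired with a block of bounded length, the cost is polynomial in $n$ at fixed accuracy.

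**Estimating entropy.** The same regressions give the entropy of the masked sequence and a generative model for it.

**Corollary 4.** *Let $\mu$ be $\kappa$-spectrally independent, $t=1-\delta\in(0,1)$ and $0<\varepsilon\le1$. With $(nq)^{O(\kappa\delta^{-\kappa}\log^3(nq/\varepsilon))}$ samples and operations, one can:*

- *estimate $H(Y_t)$ within $\varepsilon$, with probability at least $0.99$;*
- *construct a distribution $\widehat\nu$ with $\mathbb E\,\mathrm{KL}[\operatorname{law}(Y_t)\,\|\,\widehat\nu]\le\varepsilon$, which can be sampled and evaluated within the same time bound.*

Pinsker's inequality turns the second statement into a total variation bound. The three results are proved in Appendix C.1.

## 4 Examples

We first construct distributions that show the limits of any estimator. We then discuss two settings considered by Foresti et al. (2026).

### 4.1 Synthetic distributions

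**Theorem 5.** *Let $0<t\le1$, $1\le d\le\ell$ and $n=m(\ell+1)$, with $M=\binom\ell d\ge1000m$. Let $A$ be the first $m\ell$ positions and $B$ the last $m$. Suppose that a test based on $N$ unmasked samples:*

- *accepts the uniform law on $\{\pm1\}^n$ with probability at least $2/3$;*
- *rejects with probability at least $2/3$ every $3$-spectrally independent law with $I_t(A;B)\ge mt^{d+1}/32$.*

*Then $N\ge\frac18\sqrt{M/m}$.*

The proof is in Appendix C.2. We record two consequences.

**Superpolynomial cost is necessary.** Fix $t<1$, and take $\ell=m$ and $d=\lfloor\log m/(2\log(1/t))\rfloor$. Distinguishing $I_t=0$ from $I_t=\Omega(n^{1/4})$ then needs $n^{\Omega(\log n)}$ samples. This also excludes constant-factor approximation from polynomially many samples. For fixed $q=2$, $\kappa\ge3$, $t$ and $\varepsilon$, the logarithm of the worst-case cost thus lies between $\Omega(\log^2n)$ and $O(\log^4n)$.

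**The mask is necessary.** Take $t=1$, $m=1$ and $d=\lfloor\ell/2\rfloor$. Estimating the unmasked MI within $1/100$ then needs $2^{\Omega(n)}$ samples.

### 4.2 Application: Spin systems

In a Markov random field, the information removed by the mask is controlled by the interface between the blocks. Let $B$ be the complement of $A$, and let $A'\subset A$ and $B'\subset B$ be the endpoints of the edges between them. The Markov property gives $I(X_A;X_B)=I(X_{A'};X_{B'})$. Moreover,
$$I_t(A;B)\ge I_t(A';B')\ge I(X_{A'};X_{B'})-H(X_{A'}\mid Y_{t,A'})-H(X_{B'}\mid Y_{t,B'}).$$
Therefore
$$0\le I(X_A;X_B)-I_t(A;B)\le\delta\,(|A'|+|B'|)\log q.$$
If the field is spectrally independent, INFO-POLY estimates the unmasked MI within $\varepsilon+\delta(|A'|+|B'|)\log q$. It does not need to know the graph.

### 4.3 Application: Labeled sequences

Motif discovery uses the MI between a window $A$ of a sequence and a class label $Z$. If the sequence law is spectrally independent, two applications of Proposition 2 estimate
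$$I(Z;Y_{t,A})=H(Z)-H(Z\mid Y_{t,A}).$$
For a binary label and fixed $q,\kappa,\delta$, the time is $n^{O(\log^3(2/\varepsilon))}$, however the label depends on the sequence. We do not claim that biological sequences satisfy (2) with a small constant.

## 5 Conclusion

We showed that, under spectral independence and a fixed positive mask rate, polynomial scores of polylogarithmic degree are accurate enough to estimate information in nats, with no factor of the sequence length in the error. The resulting quasi-polynomial cost is necessary, up to the power of the logarithm in the exponent.

Two questions remain open. The first is the optimal exponent in Theorem 1. We prove $1/3$, and parities under the uniform law show that it cannot exceed $1$. The second is whether the block length $m$ in Theorem 3 can be replaced by an upper bound on the unmasked MI.

## A Mathematical proofs of the main method

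Throughout this appendix, $\mu$ is $\kappa$-spectrally independent.

### A.1 Notation

We work with functions $G(x,y)$, where $x$ is in the support of $\mu$ and $y\subset x$. These include functions of $x$ alone and functions of $y$ alone. Put
$$\|G\|_t^2=\mathbb E\,G(X,Y_t)^2,\qquad \Pi G(y)=\mathbb E^yG(X,y).$$
For each $t\in(0,1)$, the operator $\Pi$ is the orthogonal projection onto the functions of $y$.

For $T\subset x\setminus y$, define
$$\nabla_TG(x,y)=\sum_{S\subset T}(-1)^{|T\setminus S|}G(x,y\cup S).$$
Writing $\mu^y(T)=\Pr(T\subset X\mid y\subset X)$, we set
$$|\nabla^jG|^2(y)=\mathbb E^y\!\!\sum_{T\subset X\setminus y,\ |T|=j}\!\!\nabla_TG(X,y)^2,$$
$$\sigma_j(G)^2(y)=\!\!\sum_{T\cap y=\emptyset,\ |T|=j}\!\!\mu^y(T)\operatorname{Var}^{y\cup T}\big(\nabla_TG(X,y)\big).$$
Terms with $\mu^y(T)=0$ are always omitted. A variance is at most a second moment, so $\sigma_j(G)\le|\nabla^jG|$.

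**Fourier expansion in the mask.** Given $X=x$, the set $Y_t$ has a product law. We may therefore use the biased Fourier basis (O'Donnell, 2014, Chapter 8):
$$G(x,y)=\sum_{S\subset x}\widehat G_x(S)\chi^t_S(y),\qquad \chi_S^t(y)=\prod_{e\in S}\frac{\mathbf 1\{e\in y\}-t}{\sqrt{t(1-t)}}.$$
We have $\nabla_T\chi_S^t=(t(1-t))^{-|T|/2}\chi^t_{S\setminus T}$ if $T\subset S$, and $\nabla_T\chi_S^t=0$ otherwise. Since $T\subset x$ avoids $Y_t$ with probability $(1-t)^{|T|}$, it follows that
$$[G]_{j,t}^2:=\frac{t^j}{j!}\,\mathbb E|\nabla^jG|^2(Y_t)=\frac1{j!}\,\mathbb E\sum_{S\subset X}\binom{|S|}j\widehat G_X(S)^2.\tag{5}$$
Each $[\cdot]_{j,t}$ is a seminorm, and $[G]_{0,t}=\|G\|_t$. Differentiating the product law gives Russo's formula,
$$\frac{d}{dt}\mathbb E\,G(X,Y_t)=\frac1{1-t}\,\mathbb E\sum_{e\in X\setminus Y_t}\nabla_eG(X,Y_t).\tag{6}$$

**Revealing tokens.** For $0<h<1$, let $\mathcal R_hG(x,y)=\mathbb E\,G(x,y\cup W)$, where $W$ is an $h$-thinning of $x\setminus y$. Conditioning on whether each $e\in T$ belongs to $W$ gives
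$$\nabla_T\mathcal R_hG(x,y)=(1-h)^{|T|}\,\mathbb E\,\nabla_TG(x,y\cup W'),\tag{7}$$
where $W'$ is an $h$-thinning of $x\setminus(y\cup T)$.

### A.2 A sparse set of tokens is weakly correlated with the sequence

The following is the standard conservation of variance argument (Alev and Lau, 2020; Chen and Eldan, 2022).

**Lemma 6.** *Let $y$ be feasible, let $X\sim\mu^y$, and let $W$ be an $h$-thinning of $X\setminus y$. For all real functions $\varphi$ and $F$,*
$$\operatorname{Var}\mathbb E[\varphi(X)\mid W]\le\kappa h\operatorname{Var}\varphi(X),\qquad \operatorname{Var}\mathbb E[F(W)\mid X]\le\kappa h\operatorname{Var}F(W).$$

*Proof.* The two conditional expectation operators are adjoint on centered functions, so it suffices to prove the first bound. Since $\mu^y$ satisfies (2), we may take $y=\emptyset$. Assume $\mathbb E\varphi=0$, and put $g=\Pi\varphi$.

Fix a feasible $z$, and let $v_e=\nabla_eg(z)=\mathbb E^{z\cup e}\varphi-\mathbb E^z\varphi$. Then
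$$\mathbb E^z\sum_{e\in X\setminus z}v_e^2=\operatorname{Cov}^z\Big(\varphi,\sum_{e\in X\setminus z}v_e\Big).$$
By Cauchy–Schwarz and (2), the left side is at most $\kappa\operatorname{Var}^z\varphi$. Also,
$$\mathbb E^z\sum_{e\in X\setminus z}v_e=\operatorname{Cov}^z(\varphi,|X\setminus z|)=0.$$

Let $V(h)=\mathbb E\,g(Y_h)^2$. Using (6) and $\nabla_e(g^2)=(\nabla_eg)^2+2g\nabla_eg$, we obtain
$$V'(h)\le\frac\kappa{1-h}\big(\operatorname{Var}\varphi-V(h)\big).$$
As $V(0)=0$, this yields $V(h)\le(1-(1-h)^\kappa)\operatorname{Var}\varphi\le\kappa h\operatorname{Var}\varphi$. ∎

### A.3 Derivatives of the posterior

Set $b_0=1$. For $j\ge1$, let $b_j$ be the least constant such that
$$|\nabla^j\Pi\varphi|^2(y)\le j!\,b_j^2\operatorname{Var}^y\varphi\tag{8}$$
for every feasible $y$ and every function $\varphi$ on the support of $\mu^y$. It is finite, because the state space is finite and the left side is unchanged when a constant is added to $\varphi$.

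**Lemma 7.** *For every $G$ and $j\ge0$, at every feasible $y$,*
$$\frac{|\nabla^j\Pi G|}{\sqrt{j!}}\le\frac{|\nabla^jG|}{\sqrt{j!}}+\sum_{i<j}b_{j-i}\frac{\sigma_i(G)}{\sqrt{i!}},\tag{9}$$
$$\frac{|\nabla^j(G-\Pi G)|}{\sqrt{j!}}\le\sum_{i\le j}b_{j-i}\frac{\sigma_i(G)}{\sqrt{i!}}.\tag{10}$$

*Proof.* Fix $y$. Put $\varphi_S(x)=\nabla_SG(x,y)$, a function on the support of $\mu^{y\cup S}$. Möbius inversion gives $G(x,y\cup W)=\sum_{S\subset W}\varphi_S(x)$, and hence
$$\Pi G(y\cup W)=\sum_{S\subset W}\mathbb E^{y\cup W}\varphi_S.$$
Taking the alternating sum over $W\subset T$, we obtain the product rule
$$\nabla_T\Pi G(y)=\sum_{S\subset T}(\nabla_{T\setminus S}\Pi\varphi_S)(y\cup S).\tag{11}$$

Let $|T|=j$. For $i<j$, let $a_i(T)$ be the sum of the $\binom ji$ terms in (11) with $|S|=i$. We use Cauchy–Schwarz, the identity $\mu^y(T)=\mu^y(S)\mu^{y\cup S}(T\setminus S)$, and then (8):
$$\begin{aligned}
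\sum_{|T|=j}\mu^y(T)a_i(T)^2&\le\binom ji\sum_{|S|=i}\mu^y(S)\,|\nabla^{j-i}\Pi\varphi_S|^2(y\cup S)\\
&\le\frac{j!}{i!}\,b_{j-i}^2\,\sigma_i(G)^2(y).
\end{aligned}$$

The remaining term in (11) is $\mathbb E^{y\cup T}\varphi_T$. By Jensen's inequality, its norm with weights $\mu^y(T)$ is at most $|\nabla^jG|(y)$. The triangle inequality now gives (9).

In $\nabla_T(G-\Pi G)$, the corresponding term is $\varphi_T(X)-\mathbb E^{y\cup T}\varphi_T$, whose norm is exactly $\sigma_j(G)(y)$. This gives (10). ∎

We next apply (9) to the posterior itself. The unknown constant $b_j$ then appears on both sides, with a small coefficient on the right.

**Lemma 8.** *Let $K=\sqrt{18\kappa}$. Then $b_j\le K^j$ for all $j\ge0$. Consequently, for every function $\varphi$ of $x$ and every $t\in(0,1)$,*
$$[\Pi\varphi]_{j,t}\le K^j\,(\mathbb E\varphi(X)^2)^{1/2}.\tag{12}$$

*Proof.* Fix $j\ge1$, a feasible $y$, and $\varphi$ with $\mathbb E^y\varphi=0$ and $\operatorname{Var}^y\varphi=1$. On supersets of $y$, define
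$$g=\Pi\varphi,\qquad h=\frac1{2\kappa},\qquad G=\mathcal R_hg.$$
The tower property gives $g=\Pi G$.

For fixed $x$, expand $F_x(W)=g(y\cup W)$ in the $h$-biased basis on the subsets of $x\setminus y$. By (7),
$$\nabla_SG(x,y)=\Big(\frac{1-h}h\Big)^{|S|/2}\widehat F_x(S).$$
Parseval's identity and $\mathbb E^y\mathbb E_W\,g(y\cup W)^2\le1$ imply
$$\sigma_i(G)(y)\le|\nabla^iG|(y)\le h^{-i/2}.$$

For $i=0$ we need a better bound. The function $G(X,y)$ is obtained from $\varphi(X)$ by conditioning first on $W$ and then on $X$. The two parts of Lemma 6 therefore give $\sigma_0(G)(y)\le\kappa h=1/2$.

Insert these bounds in (9), and take the supremum over $y$ and $\varphi$:
$$b_j\le\tfrac12b_j+\sum_{i=1}^jb_{j-i}(2\kappa)^{i/2}.$$
Since $b_j$ is finite and $K=3\sqrt{2\kappa}$, induction gives $b_j\le2K^j\sum_{i\ge1}3^{-i}=K^j$.

For $j\ge1$, averaging (8) over $y=Y_t$ proves (12). For $j=0$, it is Jensen's inequality. ∎

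### A.4 One masking and unmasking step

Let $0<s<t<1$, and couple the two levels by making $Y_s$ an $(s/t)$-thinning of $Y_t$. Put
$$h=\frac{t-s}{1-s},\qquad\theta=\frac ht=1-\frac{s(1-t)}{t(1-s)}.$$
Given $(X,Y_s)$, the set $Y_t\setminus Y_s$ is an $h$-thinning of $X\setminus Y_s$. Thus $\mathcal R=\mathcal R_h$ is conditional expectation from level $t$ to level $s$, with $X$ known.

Its adjoint $\mathcal M$ averages over an $(s/t)$-thinning of $y$. It maps functions of $y$ to functions of $y$. A computation for one token gives
$$\mathcal R\chi_S^t=(1-\theta)^{|S|/2}\chi_S^s,\qquad\mathcal M\chi_S^s=(1-\theta)^{|S|/2}\chi_S^t.\tag{13}$$

On functions of $y$, the operator $\Pi\mathcal R$ is conditional expectation given $Y_s$, and it is adjoint to $\mathcal M$. Hence
$$\mathcal A=\mathcal M\Pi\mathcal R$$
is self-adjoint on these functions at level $t$, and $0\preceq\mathcal A\preceq I$.

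**Lemma 9.** *For every function $g$ of $y$ and every $j\ge0$,*
$$[(I-\mathcal A)g]_{j,t}\le\sqrt\theta\,\Big((j+1)[g]_{j+1,t}+\sqrt j\,[g]_{j,t}+\sqrt\kappa\sum_{i\le j}K^{j-i}[g]_{i,t}\Big).$$

*Proof.* Write
$$(I-\mathcal A)g=(g-\mathcal M\mathcal Rg)+\mathcal M(\mathcal Rg-\Pi\mathcal Rg).$$

By (13), the first term multiplies $\widehat g_x(S)$ by $1-(1-\theta)^{|S|}$. The square of this multiplier is at most $\theta|S|$. Since $k\binom kj=(j+1)\binom k{j+1}+j\binom kj$, equation (5) gives
$$[g-\mathcal M\mathcal Rg]_{j,t}^2\le\theta\big((j+1)^2[g]_{j+1,t}^2+j[g]_{j,t}^2\big).$$

For the second term, apply (7), and then the second part of Lemma 6 under $\mu^{y\cup T}$:
$$\sigma_i(\mathcal Rg)^2(y)\le\kappa h\,(1-h)^{2i}\sum_{|T|=i}\mu^y(T)\,\mathbb E^{y\cup T}\mathbb E_{W'}\big[\nabla_Tg(y\cup W')^2\big].$$
A set $T\subset X\setminus y$ of size $i$ avoids an $h$-thinning of $X\setminus y$ with probability $(1-h)^i$. The right side therefore equals
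$$\kappa h\,(1-h)^i\,\mathbb E\big[|\nabla^ig|^2(Y_t)\mid Y_s=y\big].$$
As $h\le\theta$, we conclude that $\|\sigma_i(\mathcal Rg)\|_s^2\le\kappa\theta\,\mathbb E|\nabla^ig|^2(Y_t)$.

Now take the norm $\|\cdot\|_s$ in (10), and use Lemma 8 and $s^j\le t^i$ for $i\le j$. This gives
$$[\mathcal Rg-\Pi\mathcal Rg]_{j,s}\le\sqrt{\kappa\theta}\sum_{i\le j}K^{j-i}[g]_{i,t}.$$
Finally, (5) and (13) imply $[\mathcal MG]_{j,t}\le[G]_{j,s}$ for every $G$. ∎

### A.5 Additional masking produces approximate polynomials

The next lemma is the masked counterpart of the monotonicity argument credited in Section 2.2. Its central computation is a Bochner-type identity, in the spirit of Boudou et al. (2006).

**Lemma 10.** *Let $0<s<t<1$, and let $f$ be a function of $y$. Then*
$$\min_{p\in\mathcal P_d}\|\mathcal Mf-p\|_t^2\le(s/t)^{(d+1)(1-t)^{\kappa-1}}\|f\|_s^2.$$

*Proof.* Let $r$ be a function of $y$ that is orthogonal to $\mathcal P_d$ at level $t$, with $\|r\|_t=1$. For $0<u\le t$, couple the $Y_u$ by successive thinning, and put
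$$r_u(y)=\mathbb E[r(Y_t)\mid Y_u=y],\qquad V(u)=\|r_u\|_u^2.$$
Since $\langle\mathcal Mf,r\rangle_t=\langle f,r_s\rangle_s$, it suffices to prove
$$V(s)\le(s/t)^{(d+1)(1-t)^{\kappa-1}}.\tag{14}$$

*Step 1: behavior at zero.* By inclusion–exclusion,
$$\Pr(Y_u=y)\,r_u(y)=\sum_{T\supset y}(-1)^{|T\setminus y|}(u/t)^{|T|}\,\mathbb E\big[r(Y_t)\mathbf 1\{T\subset Y_t\}\big].$$
The terms with $|T|\le d$ vanish, so the sum is $O(u^{\max(d+1,|y|)})$ as $u\to0$. For feasible $y$, the probability $\Pr(Y_u=y)$ is of exact order $u^{|y|}$. Hence
$$V(u)=O(u^{d+1})\quad\text{as }u\to0.\tag{15}$$
The constant here may depend on $\mu$ and $r$.

*Step 2: two derivatives.* Put $\lambda=u/(1-u)$, and define
$$\mathcal Gg(y)=\mathbb E^y\sum_{e\in X\setminus y}\nabla_eg(y).$$
As $u$ increases, $Y_u$ is a Markov chain with generator $\mathcal G/(1-u)$. Its backward equation reads $u\,\partial_ur_u=-\lambda\mathcal Gr_u$.

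Below, functions are evaluated at $Y_u$, and unspecified sums run over $X\setminus Y_u$. Sums over pairs are over ordered pairs. Write $v_e=\nabla_er_u$ and $w_{ee'}=\nabla_{\{e,e'\}}r_u$, and set
$$\mathcal E=\lambda\,\mathbb E\sum_ev_e^2,\qquad\mathcal H=\lambda^2\,\mathbb E\sum_{e\ne e'}w_{ee'}^2,$$
$$\mathcal C=\lambda^2\,\mathbb E\Big[\sum_{e\ne e'}v_ev_{e'}-(\mathcal Gr_u)^2\Big]=\lambda^2\,\mathbb E\operatorname{Var}^{Y_u}\Big(\sum_ev_e\Big)-\lambda\mathcal E.$$
By (2), $\mathcal C\le(\kappa-1)\lambda\mathcal E$. Equation (6) and the backward equation give $uV'=\mathcal E$.

To differentiate $\mathcal E$, write it as
$$\mathcal E=u\,\mathbb E\sum_{e\in X}\nabla_er_u(Y_u\setminus e)^2.$$
There are three contributions to $u\mathcal E'$.

- The prefactor $u$ contributes $\mathcal E$.
- The law of $Y_u\setminus e$ contributes $\lambda^2\,\mathbb E\sum_{e\ne e'}(w_{ee'}^2+2v_ew_{ee'})$, by Russo's formula.
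- The function $r_u$ contributes $-2\lambda^2\,\mathbb E\sum_ev_e\nabla_e\mathcal Gr_u$.

We have
$$\nabla_e\mathcal Gr_u(y)=\mathbb E^{y\cup e}\!\!\sum_{e'\in X\setminus(y\cup e)}\!\!\big(w_{ee'}(y)+v_{e'}(y)\big)-\mathcal Gr_u(y).$$
The third contribution therefore equals $-2\lambda^2\,\mathbb E\sum_{e\ne e'}v_ew_{ee'}-2\mathcal C$. Adding the three gives
$$u\mathcal E'=\mathcal E+\mathcal H-2\mathcal C.\tag{16}$$

*Step 3: Cauchy–Schwarz.* Let $\mathcal N$ be the operator that multiplies $\chi_S^u$ by $|S|$. Explicitly,
$$\mathcal Nr_u(x,y)=(1-u)\sum_{e\in y}\nabla_er_u(y\setminus e)-u\sum_{e\in x\setminus y}\nabla_er_u(y).$$
The first sum depends only on $y$, so
$$\|\mathcal Nr_u-\Pi\mathcal Nr_u\|_u^2=(1-u)^2(\mathcal C+\lambda\mathcal E).$$
From (5) and $k^2=2\binom k2+k$, we also have
$$\langle r_u,\mathcal Nr_u\rangle_u=(1-u)\mathcal E,\qquad\|\mathcal Nr_u\|_u^2=(1-u)^2\mathcal H+(1-u)\mathcal E.$$
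Since $1/(1-u)=1+\lambda$, subtraction gives
$$\|\Pi\mathcal Nr_u\|_u^2=(1-u)^2(\mathcal E+\mathcal H-\mathcal C).$$
Applying Cauchy–Schwarz to $\langle r_u,\Pi\mathcal Nr_u\rangle_u=(1-u)\mathcal E$, we get
$$\mathcal E^2\le V(\mathcal E+\mathcal H-\mathcal C).\tag{17}$$

*Step 4: monotonicity.* Where $V>0$, let $\Phi=\mathcal E/V=uV'/V$. By (16) and (17),
$$u\Phi'\ge-\mathcal C/V\ge-(\kappa-1)\lambda\Phi.$$
Thus $\Phi(u)(1-u)^{1-\kappa}$ is nondecreasing.

Suppose that $V(u_0)>0$, and put $\Lambda=\Phi(u_0)(1-u_0)^{1-\kappa}$. On the maximal interval to the left of $u_0$ where $V>0$, we have $\Phi\le\Lambda$. Hence $V(u)\ge V(u_0)(u/u_0)^\Lambda$ on that interval. By continuity, the interval is all of $(0,u_0]$, and (15) forces $\Lambda\ge d+1$.

As $V(t)=1$, this argument applies to every $u_0\in(0,t]$. Therefore $\Phi\ge(d+1)(1-t)^{\kappa-1}$ on $(0,t]$. Integrating $uV'/V=\Phi$ from $s$ to $t$ proves (14). ∎

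### A.6 Proof of Theorem 1

Normalize so that $\mathbb E\varphi(X)^2=1$. The parameter $\theta$ decreases continuously from $1$ to $0$ as $s$ runs from $0$ to $t$. Choose $s$ such that
$$\theta=\frac1{1200\,\kappa J^2},$$
and let $g_l=(I-\mathcal A)^l\Pi\varphi$. We claim that
$$[g_l]_{j,t}\le e^{-l}(2K)^j\qquad\text{whenever }j+l\le J.\tag{18}$$

For $l=0$, this follows from (12). Assume it for $l$, and let $j+l+1\le J$. Lemma 9 gives
$$[g_{l+1}]_{j,t}\le e^{-l}(2K)^j\sqrt\theta\,\big(2KJ+\sqrt J+2\sqrt\kappa\big)\le e^{-l}(2K)^j\cdot3KJ\sqrt\theta.$$
Since $3KJ\sqrt\theta=\sqrt{0.135}<e^{-1}$, the claim follows. In particular, $\|g_J\|_t\le e^{-J}$.

By (3), we have $\Pi\varphi=g_J+\mathcal Mf$, where
$$f=\Pi\mathcal R\sum_{l<J}g_l.$$
The operators $I-\mathcal A$ and $\Pi\mathcal R$ are contractions, so $\|f\|_s\le J$. Moreover,
$$s/t=1-\theta(1-s)\le e^{-\theta\delta},\qquad\theta\delta^\kappa(d+1)\ge4J.$$
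Lemma 10 therefore provides $p\in\mathcal P_d$ with $\|\mathcal Mf-p\|_t\le Je^{-2J}\le e^{-J}$. Thus $\|\Pi\varphi-p\|_t\le2e^{-J}$. ∎

## B Algorithm pseudo-code

**Algorithm 1: Estimate $H(Z\mid Y_t)$.**

**Require:** independent samples of $(X,Z)$ with $Z\in[L]$, and parameters $\kappa,t,\varepsilon,\eta$.

1. Set $\gamma=\varepsilon/(8L)$ and $J=\lceil\log(8/\gamma)\rceil$. Take $d$ as in Theorem 1.
2. Set $P=(nq+1)^d$ and $N=\lceil C P^2\gamma^{-4}\rceil$, where $C$ is a large absolute constant.
3. Repeat the following $\lceil2\varepsilon^{-2}\log^2(2L/\gamma)\log(2/\eta)\rceil$ times, with fresh samples and masks.
   - Draw $N$ pairs $(Y_t,Z)$.
   - For each $z\in[L]$, regress $\mathbf 1\{Z=z\}$ on $\mathcal P_d$ by least squares. Clip the fit to $[0,1]$, and call it $\widetilde p_z$.
   - Put $\widehat p_z=(\widetilde p_z+\gamma)/\sum_{z'}(\widetilde p_{z'}+\gamma)$.
   - Draw one more pair $(Y_t,Z)$, and record $-\log\widehat p_Z(Y_t)$.
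4. **Return** the average of the recorded values.

INFO-POLY calls Algorithm 1 for each of the $2m$ entropies in (4), with accuracy $\varepsilon/(2m)$ and failure probability $\eta/(2m)$. It then substitutes the results into (4).

## C Theoretical properties of INFO-POLY

### C.1 Error analysis

We use the following distribution-free bound (Györfi et al., 2002, Theorem 11.3). Suppose that a regression function $f$ satisfies $|f|\le1$, and that the conditional variance of the response is at most $1$. Let $\mathcal F$ be a linear space of dimension at most $P$. The least squares fit over $\mathcal F$ from $N$ independent observations, truncated to $[-1,1]$ and denoted by $\widehat f$, satisfies
$$\mathbb E\|\widehat f-f\|^2\le c\,\frac{P(1+\log N)}N+8\inf_{p\in\mathcal F}\|p-f\|^2.\tag{19}$$
Here $c$ is absolute, and the norm is that of $L^2$ of the covariate law.

**Proof of Proposition 2.** Let $p_z(y)=\Pr(Z=z\mid Y_t=y)$. Then $p_z=\Pi\varphi_z$, where $\varphi_z(x)=\Pr(Z=z\mid X=x)\in[0,1]$.

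By Theorem 1, the second term of (19) is at most $32e^{-2J}\le\gamma^2/2$. The choice of $N$ bounds the first term by $\gamma^2/2$. Clipping to $[0,1]$ can only reduce the error, so
$$\mathbb E\|\widetilde p_z-p_z\|_t^2\le\gamma^2.$$

Put $w_z=\widetilde p_z+\gamma$. Using $\log a\le a-1$ twice, we have at every $y$
$$\begin{aligned}
\mathrm{KL}[p\,\|\,\widehat p]&\le\sum_z\Big(p_z\log\frac{p_z}{w_z}-p_z+w_z\Big)\le\sum_z\frac{(p_z-w_z)^2}{w_z}\\
&\le2L\gamma+\frac2\gamma\sum_z(p_z-\widetilde p_z)^2.
\end{aligned}$$
Consequently,
$$\mathbb E\,\mathrm{KL}[p(Y_t)\,\|\,\widehat p(Y_t)]\le4L\gamma=\varepsilon/2.\tag{20}$$

The mean of each recorded loss therefore lies between $H(Z\mid Y_t)$ and $H(Z\mid Y_t)+\varepsilon/2$. The losses are independent and lie in $[0,\log(2L/\gamma)]$. By Hoeffding's inequality, their average is within $\varepsilon/2$ of its mean with probability at least $1-\eta$.

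The cost is $\log(1/\eta)$ times a polynomial in $P$ and $L/\varepsilon$. Since $L/\varepsilon\le P$ and $J=O(\log(L/\varepsilon))$, it has the stated form. ∎

**Proof of Theorem 3.** Every conditioning set in (4) carries a marginal of $\mu$, which is $\kappa$-spectrally independent. If the set is empty, the regression function is constant and there is no approximation error. Proposition 2 thus applies to each term, with $Z=X_k$ and $L=q$. A union bound over the $2m$ calls proves the guarantee.

The union bound does not require the calls to be independent, so they may share their samples. There are at most $3^n$ pairs $(A,B)$. Replacing $\eta$ by $3^{-n}\eta$ gives the simultaneous statement, at the cost of a factor $O(n)$. ∎

**Proof of Corollary 4.** Let $H_b$ be the binary entropy function. The chain rule gives
$$H(Y_t)=nH_b(t)+t\sum_{k=1}^nH(X_k\mid Y_{t,[k-1]}).$$
Apply Proposition 2 to each term, with accuracy $\varepsilon/n$ and failure probability $1/(100n)$.

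For the model, keep the first fitted predictor from each call, and generate the positions in order. Position $k$ is masked with probability $1-t$, and is otherwise drawn from its predictor given the earlier masked sequence. By the chain rule for KL divergence and (20), the expected divergence is at most $tn\cdot\varepsilon/(2n)\le\varepsilon$. ∎

### C.2 Proof of Theorem 5

**Construction.** For $\xi\in\mathbb R^M$, indexed by the $d$-subsets of $[\ell]$, define
$$g_\xi(x)=M^{-1/2}\sum_{|S|=d}\xi_S\prod_{i\in S}x_i,\qquad f_\xi=\operatorname{sign}g_\xi\in\{\pm1\}.$$
A *block* consists of a uniform $U\in\{\pm1\}^\ell$ and a label $Z\in\{\pm1\}$ with $\mathbb E[Z\mid U]=f_\xi(U)/2$. Take $m$ independent blocks, with independent standard Gaussian parameters $\xi$. The vectors $U$ occupy $A$, and the labels occupy $B$.

**Spectral independence.** Any two point probabilities within a block differ by a factor of at most $3$. This remains true after conditioning on tokens. Let $\rho$ be the conditional density with respect to the uniform law on the free coordinates. Then
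$$\operatorname{Var}_\rho\Big(\sum_ev_e\Big)\le(\max\rho)\operatorname{Var}_{\rm unif}\Big(\sum_ev_e\Big)\le(\max\rho)\,\mathbb E_{\rm unif}\sum_ev_e^2\le3\,\mathbb E_\rho\sum_ev_e^2.$$
Summing over the independent blocks gives (2) with $\kappa=3$.

**Mutual information.** The function $\xi\mapsto\mathbb E_U|g_\xi(U)|$ has mean $\sqrt{2/\pi}$ and is $M^{-1/2}$-Lipschitz. By the Gaussian Poincaré inequality, its variance is at most $1/M$. Also, $\mathbb E_Ug_\xi(U)^2=|\xi|^2/M$ has mean $1$ and variance $2/M$.

By Chebyshev's inequality, with probability at least $1-108m/M\ge0.89$, every block satisfies
$$\mathbb E_U|g_\xi|\ge0.7,\qquad\mathbb E_Ug_\xi^2\le1.9.$$
On this event, Cauchy–Schwarz bounds the ordinary Fourier weight of $f_\xi$ at degree $d$:
$$\sum_{|S|=d}\widehat f_\xi(S)^2\ge\frac{(\mathbb E_U|g_\xi|)^2}{\mathbb E_Ug_\xi^2}\ge\frac14.$$
Let $U_t$ be the masked version of $U$. Pinsker's inequality gives
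$$I(Z;U_t)\ge\frac12\operatorname{Var}\mathbb E[Z\mid U_t]=\frac18\sum_{S\ne\emptyset}t^{|S|}\widehat f_\xi(S)^2\ge\frac{t^d}{32}.$$
Masking $Z$ multiplies this information by $t$, and the blocks add. Hence $I_t(A;B)\ge mt^{d+1}/32$ on the same event.

**Indistinguishability.** Condition on the $A$-coordinates of the $N$ samples, which are uniform and independent of the parameters. The $mN$ values of the functions $g_\xi$ form a centered Gaussian vector. Its covariance $\Gamma$ is block diagonal, with unit diagonal. Each off-diagonal entry within a block has mean square $1/M$, so
$$\mathbb E\|\Gamma-I\|_F^2\le mN^2/M.$$

The total variation distance between the centered Gaussian laws with covariances $\Gamma$ and $I$ is at most $2\|\Gamma-I\|_F$. This is trivial if $\|\Gamma-I\|_F>1/2$. Otherwise, their KL divergence is at most $\frac12\|\Gamma-I\|_F^2$, and Pinsker's inequality applies.

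If the covariance were $I$, the labels would be independent uniform signs. The law of the data, averaged over the parameters, is therefore within total variation distance $2N\sqrt{m/M}$ of the uniform law.

The test rejects the averaged law with probability at least $0.89\cdot\frac23$, and it rejects the uniform law with probability at most $\frac13$. The difference exceeds $\frac14$. Thus $N\ge\frac18\sqrt{M/m}$. ∎
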